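\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\let\phi\varphi
\let\eps\varepsilon
\newcommand{\R}{\mathbb R}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_{\boldsymbol n}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\jy}{\langle y\rangle}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\MM}{\mathcal M}
\newcommand{\TT}{\mathcal T}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\mm}{\mathfrak m}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}\ }

\begin{document}

\title{Finite-time blow-up and loss of separation\\
for a three-dimensional viscous\\ Cahn--Hilliard--Keller--Segel model\\
with two chemicals and logistic sources}
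\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the viscous Cahn--Hilliard--Keller--Segel model of tumor growth with
logarithmic potential, constant mobilities and quadratic logistic sources, in the
presence of two chemicals. One is attracted by the tumor and the other is repelled
by it. In every smooth bounded three-dimensional domain, we construct smooth
initial data whose strong solution blows up in finite time. Both concentrations
grow like $(T-t)^{-1}$, and the phase field reaches a pure phase at time~$T$, so
that strict separation fails. This holds for every positive viscosity, every
strength of the logistic damping and any given bounded nonnegative controls, on an
open set of mobilities and sensitivities: the mobilities are small and of different
orders, and the sensitivities and their ratio are large. In two dimensions, the
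same system admits no such collapse. The singularity is asymptotically
self-similar, and its profile solves an obstacle problem. The construction needs
sensitivities of opposite signs and does not cover the model with a single chemical.

\medskip\noindent
{\bf Keywords:} Cahn--Hilliard equation, Keller--Segel equation, blow-up,
separation property, obstacle problem, tumor growth.

\medskip\noindent
{\bf AMS (MOS) Subject Classification:} 35B44, 35C06, 35K55, 35R35, 92C17.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded connected open set with smooth boundary
$\Gamma$ and outward normal derivative $\dn$. For $T>0$, write
$Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. This paper concerns the
formation of singularities in the following problem, where $i=1,2$:
\begin{alignat}{2}
&\dt\phi-\Delta\mu+m\phi=\gamma(\phi,\sigma_1,\sigma_2)&&\quad\text{in }Q,\label{e1}\\
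&\tau\dt\phi-\Delta\phi+F'(\phi)-\chi_1\sigma_1-\chi_2\sigma_2=\mu&&\quad\text{in }Q,\label{e2}\\
&\dt\sigma_i-n_i\dv(\nabla\sigma_i-\chi_i\sigma_i\nabla\phi)
 =\kappa_0\sigma_i-\kappa_\infty\sigma_i^2+u_i&&\quad\text{in }Q,\label{e3}\\
&\dn\phi=\dn\mu=\dn\sigma_i=0&&\quad\text{on }\Sigma,\label{e4}\\
&\phi(0)=\phi_0,\qquad\sigma_i(0)=\sigma_{i,0}&&\quad\text{in }\Omega.\label{e5}
\end{alignat}
The phase field $\phi$ equals $1$ in pure tumor and $-1$ in pure healthy tissue,
$\mu$ is its chemical potential, $\tau>0$ is a viscosity, and $\gamma-m\phi$ is a
mass source. The unknowns $\sigma_1$ and $\sigma_2$ are the concentrations of two
chemicals with mobilities $n_i$, logistic sources, and external supplies (controls)
$u_i$. Their sensitivities satisfy $\chi_1>0>\chi_2$. One may think of a nutrient
that is transported towards the tumor and of a drug that the tumor expels. Finally,
\begin{equation}\label{defF}
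F(r):=(1+r)\ln(1+r)+(1-r)\ln(1-r)-c_0r^2,\qquad |r|<1,
\end{equation}
is the Flory--Huggins potential. The underlying free energy is
\[
\int_\Omega\Big(\tfrac12|\nabla\phi|^2+F(\phi)\Big)
+\sum_{i=1}^2\int_\Omega\big(\sigma_i(\ln\sigma_i-1)+\chi_i\sigma_i(1-\phi)\big).
\]

With one chemical, interpreted either as a nutrient or as a drug, and with
$\tau=0$, the model was analyzed by Rocca, Schimperna and Signori~\cite{RSS}. They
obtained weak solutions in two and three dimensions. In two dimensions they also
proved the \emph{separation property}, namely, that $|\phi|$ stays away from~$1$.
Their three-dimensional regularity results require the sensitivity to be small
compared with the logistic damping. Our starting point is the paper \cite{GSS} by
Gilardi, Signori and Sprekels, who treat the viscous system with one chemical and
its optimal control. They work in two dimensions, and they single out the lack of a
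separation property as the obstruction in three dimensions, even for $\tau>0$.

Further work has addressed multi-species models \cite{AS,CGSS}, couplings with
fluids \cite{GHW,Sch}, and attractors~\cite{SS}. Lasarzik, Rocca and
Schimperna~\cite{LRS} recently obtained, in three dimensions and without logistic
damping, global weak solutions, local strong solutions and weak-strong uniqueness.
For tumor models with several chemicals and a linear coupling we refer to
\cite{GLNS}, and for multi-component Keller--Segel systems to~\cite{Wol}.

None of the above papers on Cahn--Hilliard--Keller--Segel systems exhibits a
singularity, and there are reasons to expect none. Besides viscosity and logistic
damping, the model has a singular potential. This confines the chemotactic signal
$\phi$ to $[-1,1]$ and makes the free energy bounded from below. The classical
routes to blow-up are therefore closed. In the self-similar solutions of the
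Keller--Segel system \cite{HMV,BCKSV,Sen} the signal diverges logarithmically,
while the method of \cite{Win13} needs an energy that is unbounded from below. For
blow-up in Keller--Segel systems with logistic-type sources, where the signal is
unconstrained, see \cite{Fue,Log}.

We prove that \eqref{e1}--\eqref{e5} nevertheless blows up in three dimensions, on
an open set of parameters, and that separation is lost at the blow-up time. To our
knowledge, this is the first chemotactic collapse in a
Cahn--Hilliard--Keller--Segel system with singular potential. It shows that the
bounds on which the control theory of \cite{GSS} rests are false, in general, in
three dimensions with two chemicals. We make no claim about the case of one
chemical, or about $\tau=0$.

The mechanism is the following. A ball of almost pure tumor shrinks at the rate
$\sqrt{T-t}$ and compresses the first chemical, which leaves behind a tail
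proportional to $|x|^{-2}$. On its own, this tail is incompatible with a bounded
self-similar phase field. The second chemical gathers in a shell around the ball
and cancels the effect of the tail. At the scale of the collapse, the logarithmic
potential acts as the obstacle $\phi\le1$. The radius of the contact set is then an
additional unknown, and this is why the cancellation needs no exact relation among
the coefficients.

Several of our tools are borrowed. Shooting arguments for self-similar
Keller--Segel profiles go back to \cite{HMV,BCKSV,Sen}. Passing from a profile to a
solution by adjusting finitely many unstable modes is a well-established strategy
(see, e.g., \cite{CRS,GS}), as is the splitting into an inner and an outer
problem~\cite{CDM}. The fact that an obstacle problem linearizes to a Dirichlet
problem is classical~\cite{Mig}. The new points are the two-scale profile with a
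contact set, and a barrier argument that makes this linearization quantitative for
the logarithmic potential.

\section{Statement of the problem and results}

We write $\|\cdot\|_p$ for $L^p$ norms, $\jy:=1+|y|$, and
\[
\beta(r):=\ln\frac{1+r}{1-r}=F'(r)+2c_0r,\qquad \PP:=\tau\dt-\Delta .
\]
Our structural assumptions are \eqref{defF} and
\begin{align}
&\tau,\,m,\,c_0,\,n_1,\,n_2>0,\qquad \kappa_0,\,\kappa_\infty\ge0,\qquad\chi_1>0>\chi_2,\label{hp1}\\
&\gamma:\R^3\to\R\ \text{ is Lipschitz continuous, and }\ \sup|\gamma|<m.\label{hp2}
\end{align}
A \emph{strong solution on $[0,T)$} satisfies \eqref{e1}--\eqref{e5} almost
everywhere and, for all $T'<T$ and $p<\infty$,
\[
\phi,\sigma_i\in W^{1,p}(0,T';L^p(\Omega)),\quad
\phi,\sigma_i,\mu\in L^p(0,T';W^{2,p}(\Omega)),\quad
\max_{\overline\Omega\times[0,T']}|\phi|<1 .
\]
The range of parameters is described by three constants $\theta_0,\theta_1,\delta_*$:
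\begin{equation}\label{range}
\theta_0\le\frac{|\chi_2|}{\chi_1}\le\theta_1,\qquad
\max\Big\{\frac{n_1}{n_2},\ \tau n_2,\ \frac{\kappa_\infty}{n_1\chi_1^2},\
\frac{\ln(n_2/n_1)}{\chi_1}\Big\}\le\delta_* .
\end{equation}
For any $\tau>0$ and $\kappa_\infty\ge0$, these conditions hold on a nonempty open
set of quadruples $(n_1,n_2,\chi_1,\chi_2)$. Indeed, one can choose $n_2$, $n_1$,
$\chi_1$ and $\chi_2$ in this order. The first result provides the profile.

\begin{theorem}\label{Profile}
There is an absolute constant $\theta_0\ge1$ such that, for every
$\theta_1>\theta_0$, some $\delta_*\in(0,1)$ has the following property. If
\eqref{hp1} and \eqref{range} hold, then there exist $R>0$ and radial functions
$\Phi\in W^{2,\infty}(\R^3)$ and $U_1,U_2\in W^{1,\infty}(\R^3)$ that solve, in the
sense of distributions in $\R^3$,
\begin{align}
&n_i\dv(\nabla U_i-\chi_iU_i\nabla\Phi)=U_i+\tfrac12y\cdot\nabla U_i+\kappa_\infty U_i^2,\label{P1}\\
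&\tfrac\tau2y\cdot\nabla\Phi-\Delta\Phi=(\chi_1U_1+\chi_2U_2)\mathbf 1_{\{|y|>R\}}.\label{P2}
\end{align}
Moreover, with $d:=(|y|-R)_+$ and some $C>0$,
\begin{align}
&0<U_i\le C\jy^{-2},\qquad|\nabla\Phi|\le C\jy^{-2},\qquad
\chi_1U_1+\chi_2U_2>0\ \text{ for }|y|\le R,\label{P3}\\
&\Phi\ge0,\qquad C^{-1}\min\{d^2,1\}\le1-\Phi\le Cd^2.\label{P4}
\end{align}
\end{theorem}

Testing \eqref{P2} by $e^{-\tau|y|^2/4}$ gives
$\int_{|y|>R}(\chi_1U_1+\chi_2U_2)e^{-\tau|y|^2/4}=0$. Hence opposite signs are
necessary for such a profile. Our main result is the following.

\begin{theorem}\label{Main}
Assume \eqref{hp1}--\eqref{range}, with the constants of Theorem~\ref{Profile}. Let
$x_0\in\Omega\subset\R^3$ and $\overline u\ge0$. Then there are $T_0,\alpha,C>0$
with the following property. For every $T\in(0,T_0]$ and all
$u_1,u_2\in L^\infty(Q)$ with $0\le u_i\le\overline u$, there exist
\[
\phi_0,\sigma_{i,0}\in C^\infty(\overline\Omega),\ \text{ constant near $\Gamma$},\qquad
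\|\phi_0\|_\infty<1,\qquad\sigma_{i,0}>0,
\]
for which \eqref{e1}--\eqref{e5} has a unique strong solution on $[0,T)$. It
satisfies $\sigma_i\ge0$ and, with $y:=(x-x_0)/\sqrt{T-t}$,
\begin{align}
&\big|(T-t)\sigma_i(x,t)-U_i(y)\big|+\jy^{-1}\big|\phi(x,t)-\Phi(y)\big|
\le C(T-t)^{\alpha/2}\quad\text{in }Q,\label{as1}\\
&\exp\Big(-\frac C{T-t}\Big)\le1-\phi(x_0,t)\le\exp\Big(-\frac1{C(T-t)}\Big)
\quad\text{for }t<T.\label{as2}
\end{align}
In particular, as $t\nearrow T$, we have $\phi(x_0,t)\to1$ and
$\|\sigma_i(t)\|_p\to\infty$ for $i=1,2$ and every $p\in(3/2,\infty]$.
\end{theorem}

The choice $u_1=u_2=0$ is allowed. The initial data depend on the controls, and we
do not claim that the blow-up is stable. The next statement shows that the
dimension matters.

\begin{proposition}\label{Plane}
Let $\Omega\subset\R^2$ instead, and assume \eqref{hp1}--\eqref{hp2},
$\kappa_\infty>0$ and $u_i\in L^\infty(Q)$. Then every strong solution on $[0,T)$
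with $\sigma_i\ge0$ satisfies $\sup_{t<T}\|\sigma_i(t)\|_p<\infty$ for all $p<\infty$.
\end{proposition}

Theorem~\ref{Profile} is proved in Section~\ref{SP}, and the other two results in
Section~\ref{SB}. We will use three standard tools. The first is the
Schauder--Tychonoff theorem: a continuous self-map of a nonempty closed convex
subset of a Fr\'echet space has a fixed point if its image is relatively compact.
The second concerns the Neumann heat semigroup on $\Omega\subset\R^3$
\cite[Lemma~1.3]{Win10}: for $p\in\{4,\infty\}$ and $0<t\le1$,
\begin{equation}\label{heat}
\|e^{t\Delta}h\|_p+t^{1/2}\|e^{t\Delta}\dv G\|_p
\le c\,t^{-\frac32(\frac14-\frac1p)}\big(\|h\|_4+\|G\|_4\big).
\end{equation}
The third is the local gradient estimate for the heat operator (see \cite{LSU}).
If $\dn h=0$, $\ell$ is small, and
$D:=(B_\ell(x)\cap\Omega)\times((t-\ell^2)_+,t]$, then
\begin{equation}\label{grad}
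|\nabla h(x,t)|\le c\Big(\ell^{-1}\sup_D|h|+\ell\sup_D|\PP h|
+\mathbf 1_{\{t\le\ell^2\}}\sup_{B_\ell(x)\cap\Omega}|\nabla h(\cdot,0)|\Big).
\end{equation}

The letter $c$ denotes positive constants that may change at each occurrence. In
Section~\ref{SP} they are uniform over the range \eqref{range}. In
Section~\ref{SB} they may depend on the structure, the profile, $\Omega$, $x_0$ and
$\overline u$, but, in the proof of Theorem~\ref{Main}, not on $T$.

\section{The self-similar profile}\label{SP}

\subsection{Reduction to ordinary differential equations}

Set
\[
\theta:=\frac{|\chi_2|}{\chi_1},\qquad\delta:=\sqrt{\frac{n_1}{n_2}},\qquad
\hat\tau:=\tau n_2,\qquad k_i:=\frac{2\kappa_\infty}{n_i\chi_i^2}.
\]
By \eqref{range}, the numbers $\delta,\hat\tau,k_1,k_2$ are small with $\delta_*$.
We describe each chemical on its own scale, by writing $R=\sqrt{n_1}\,\rho$ and
\begin{align}
&p_i(r):=\chi_i^2|y|^2U_i(y)\ \text{ at }|y|=\sqrt{n_i}\,r,\qquad
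E(r):=-\chi_1\,y\cdot\nabla\Phi(y)\ \text{ at }|y|=\sqrt{n_2}\,r,\label{var}\\
&\nu_i:=\frac{k_ip_i}{r^2},\qquad g_i:=\frac1r\int_0^r(1-\nu_i)p_i,\qquad
q(r):=p_1(r/\delta)-\frac{p_2(r)}\theta .\label{var2}
\end{align}
A dot denotes $r\,d/dr$, and $G(r):=e^{-\hat\tau r^2/4}$. After integration over
balls, \eqref{P1}--\eqref{P2} become
\begin{align}
&\dot p_1=(2-E(\delta r))p_1+\tfrac{r^2}2(p_1-g_1),\qquad
\dot p_2=(2+\theta E)p_2+\tfrac{r^2}2(p_2-g_2),\label{O1}\\
&E=0\ \text{ for }r\le\delta\rho,\qquad
E(r)=\frac1{rG(r)}\int_{\delta\rho}^rqG\ \text{ for }r\ge\delta\rho.\label{O2}
\end{align}
For $\Phi$ to be bounded we also need $\int_{\delta\rho}^\infty qG=0$. Both
equations in \eqref{O1} will be treated as instances of
\begin{equation}\label{S}
\dot g=(1-\nu)p-g,\qquad\dot p=(2+b-g)p+\tfrac{r^2}2(p-g),\qquad g(\infty)=p(\infty)=A,
\end{equation}
where $b$ and $\nu$ are given continuous functions. We put $j:=p-g$.

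\begin{lemma}\label{Tail}
For every $B>0$ there are $r_B,C_B\ge1$ with the following property. Let
$r_1\ge r_B$, $0\le A\le B$, and suppose $|b|\le B$ and $0\le\nu\le r^{-2}$ on
$[r_1,\infty)$. Then \eqref{S} has a unique solution on $[r_1,\infty)$, and
$|g-A|+|p-A|\le C_Br^{-2}$. In the uniform norm, the solution depends continuously
on $A$ and on $(b,\nu)$, the latter with respect to locally uniform convergence.
\end{lemma}

\begin{proof}
The problem is equivalent to
\begin{equation}\label{int}
j(r)=-\int_r^\infty e^{(r^2-s^2)/4}\big((2+b-g+\nu)p-j\big)\frac{ds}s,\qquad
g(r)=A-\int_r^\infty(j-\nu p)\frac{ds}s,
\end{equation}
and $\int_r^\infty e^{(r^2-s^2)/4}\,ds/s\le2r^{-2}$. For large $r_B$, the
right-hand sides define a contraction on the set $\sup|g-A|+\sup r|j|\le1$. The
decay follows from \eqref{int}. The contraction depends continuously on the data by
dominated convergence, and so does its fixed point.
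\end{proof}

We always continue this solution \emph{inward}, that is, for decreasing $r$.
Suppose that $\nu=0$. As long as $g>0$, we also have $p>0$, since $\dot p<0$ at a
zero of $p$. Thus $rg$ is increasing in $r$, the equation for $p$ is linear with
locally bounded coefficients, and the solution can be continued. If $g$ reaches
zero, then $p>0$ there as well, because the solution is nontrivial.

\begin{lemma}\label{Types}
Let $\nu=0$, $b\equiv a\ge0$, $P:=a+2$ and $0<A<P$. Going inward, exactly one of the
following occurs.
\begin{enumerate}
\item[\rm(I)] $g$ reaches zero at a positive radius, and $j$ has exactly one zero before that.
\item[\rm(II)] $j$ has at least two zeros while $g$ is still positive.
\item[\rm(III)] $g>0$ on $(0,\infty)$, $j$ has exactly one zero, and $0<g<p\to0$ as $r\to0$.
\end{enumerate}
Conditions {\rm(I)} and {\rm(II)} are open in $(a,A)$. There is $A_0\in(0,1)$ such
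that {\rm(I)} holds if $a,A\le A_0$. Finally, {\rm(II)} holds if $A=a$ is large.
\end{lemma}

\begin{proof}
We have $j=\dot g$, and $h:=g-P$ solves
\begin{equation}\label{h}
\ddot h+\big(1+h-\tfrac{r^2}2\big)\dot h+gh=0 .
\end{equation}
By \eqref{int}, $r^2j\to-2A(P-A)<0$ as $r\to\infty$, locally uniformly in $(a,A)$.
At a zero of $j$ with $g>0$ we have $\dot j=-gh\ne0$, since $h\not\equiv0$. So these
zeros are simple, the first is a maximum of $g$ with $g>P$, and the second is a
minimum with $g<P$. Openness follows.

Suppose that neither (I) nor (II) holds. Then $g>0$ on $(0,\infty)$, $j$ has at most
one zero, and $g$ has a limit $g_0\in[0,\infty]$ as $r\to0$. If $g_0=\infty$, then
$j<0$ and $(\ln(p/g))^{\textstyle\cdot}\le P+1-g$. This gives $p/g\to\infty$ as
$r\to0$, which contradicts $p<g$. Hence $g_0<\infty$ and $\int_0^1|j|\,dr/r<\infty$.
Moreover, $p$ is bounded near $0$: either $p<g$, or $0<j<p$ and $|\dot p|\le cp$.
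Therefore $\dot j$ is bounded, $j\to0$, and \eqref{h} forces $g_0\in\{0,P\}$. If
$g_0=P$, the coefficients in \eqref{h} tend to $1$ and $P\ge2$. The Pr\"ufer angle of
$(h,\dot h)$ then turns at a rate bounded from below, and $j$ has infinitely many
zeros. Thus $g_0=0$, and (III) holds.

Next, let $(a,A)\to(0,0)$ along a sequence for which (I) fails. Then $g$ has a first
maximum $g_{\max}>2$. Let $r_*$ be the larger radius at which $g=1$. Since
$(g,p)\to0$ uniformly away from $r=0$, we have $r_*\to0$. In the variable
$s=\ln(r/r_*)$, a subsequence converges locally uniformly to a solution of
$\dot g=p-g$, $\dot p=(2-g)p$ with $g(0)=1$ and $0\le p\le g\le1$ for $s\ge0$. As
$\dot p\ge p$ for $s\ge0$, the limit is $p=0$, $g=e^{-s}$. Hence $g_{\max}\to\infty$.
Inward of the maximum, and as long as $p>g$,
\[
\frac{dp}{dg}=\frac{(P-g)p}{p-g}+\frac{r^2}2 .
\]
The right-hand side is at most $P+1-g$ for $g\ge P$, so the value of $p$ at $g=P$
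tends to infinity. It is at most $2P+1$ if $0\le g\le P$ and $p\ge2P$. Thus $p$ stays
above $2P$ from then on, which excludes both (II) and (III). This contradiction
yields $A_0$.

Finally, let $A=a$ be large, so that $h(\infty)=-2$. The function
$\mathcal E:=\frac12j^2+\frac P2h^2+\frac13h^3$ satisfies
$\dot{\mathcal E}=(\frac{r^2}2-1-h)j^2\ge0$ as long as $r\ge3$ and $|h|\le3$. Hence
$\mathcal E\le2P$ there, whereas $|h|=3$ would give $\mathcal E\ge\frac92P-9>2P$.
Thus $|h|<3$ for $r\ge3$. On $[3,4]$, the Pr\"ufer angle of $(h,\dot h/\sqrt P)$
turns at a rate at least $\sqrt P-c$. This gives (II).
\end{proof}

\subsection{The shell and the core}

We now associate with each chemical a continuous \emph{mismatch}, whose zeros give
solutions that are regular at the origin. Let $\KK_B$ be the set of pairs $(b,\nu)$
of continuous functions on $(0,\infty)$ with
\[
|b|\le B,\qquad b\ge-r/2\ \text{ for }r\le1,\qquad0\le\nu\le(2+2r^2)^{-1}.
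\]
We endow it with a metric for locally uniform convergence, and we set
$\varpi(r):=\min\{r^2,1\}$. The functions $\hat p$ constructed in the next two
lemmas satisfy
\begin{equation}\label{out}
0<\hat p\le K\varpi,\qquad|\hat p-A|\le K'r^{-2}\ \text{ for }r\ge1,
\end{equation}
and they are uniformly Lipschitz continuous on compact subsets of $(0,\infty)$. The
constant $K$ is independent of $B$. The constant $K'$, the Lipschitz constants and
the required closeness may depend on~$B$. Continuity of $\hat p$ refers to locally
uniform convergence.

\begin{lemma}\label{Shell}
There are absolute constants $0<a_-<a_+$ with the following property. For $B\ge a_+$,
$A=a\in[a_-,a_+]$, and $(b,\nu)\in\KK_B$ sufficiently close to $(a,0)$, there exist
$\mm_2\in\R$ and $\hat p$ as above, continuous in $(a,b,\nu)$, such that
$\pm\mm_2>0$ for $a=a_\pm$. If $\mm_2=0$, then $\hat p$ and
$g:=r^{-1}\int_0^r(1-\nu)\hat p$ solve \eqref{S} on $(0,\infty)$.
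\end{lemma}

\begin{proof}
First let $(b,\nu)=(a,0)$. Take $a_1<a_2$ of types (I) and (II), respectively. Let
$a_*$ be the supremum of the values of type (I) in $[a_1,a_2]$, and $a^*$ the infimum
of those of type (II) in $[a_*,a_2]$. By openness, all of $[a_*,a^*]$ is of type (III).

For $r_0\le1$, consider the following property: $g>0$ on $[r_0,\infty)$, $j$ has
exactly one zero there, and $(g,p)(r_0)$ lies in the triangle
$\triangle:=\{0<g<p<1/2\}$. It is open in $a$. For $a$ of type (III) it holds for
small $r_0$, and it persists when $r_0$ decreases. By compactness, one $r_0$ works on
a neighborhood of $[a_*,a^*]$. In this neighborhood we choose an interval
$[a_-,a_+]$ with $a_-$ of type (I) and $a_+$ of type (II).

For $(b,\nu)$ close to $(a,0)$, uniformly in $a$, the solution remains positive on
$[r_0,\infty)$, is bounded there independently of $B$, and lies in $\triangle$ at
$r_0$. While it stays in $\triangle$ for $r\le r_0$, we have
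\[
B+3\ge\dot p/p\ge2-r/2-p\ge1 .
\]
This gives first $p\le r/(2r_0)$ and then $p\le2(r/r_0)^2$. Going inward, the
solution can therefore leave $\triangle$ only through $g=0$ or $g=p$, with $p>0$.
Both exits are transversal, since $\dot g=(1-\nu)p>0$ in the first case and
$\dot j=(2+b-g+\nu)p>0$ in the second.

Let $r_e$ be the exit radius, with $r_e:=0$ if there is no exit. Set $\mm_2:=-r_e$
for an exit through $g=0$, and $\mm_2:=r_e$ otherwise. Define $\hat p:=p$ for
$r\ge r_e$ and $\hat p:=p(r_e)(r/r_e)^2$ for $r<r_e$. Where $r_e>0$, continuity
follows from transversality. Where $r_e=0$, it holds because nearby solutions stay in
$\triangle$ down to any given positive radius. The signs at $a_\pm$ hold for
$(b,\nu)=(a,0)$ and hence nearby. If $r_e=0$, then $rg\to0$ as $r\to0$, which gives
the formula for $g$.
\end{proof}

\begin{lemma}\label{Core}
Let $0<A_-<A_0$. There are $M^*>0$ and $0<\rho_-<\rho_+$ with the following property.
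For $B>0$, $A\in[A_-,A_0]$, $M_0\in[0,M^*]$, and $(b_1,\nu)\in\KK_B$ sufficiently
close to $(0,0)$, there exist $\mm_1\in\R$, $\hat\rho\in[\rho_-,\rho_+]$ and $\hat p$
as above, continuous in $(A,M_0,b_1,\nu)$. They satisfy $\hat p\ge\varpi/K$, as well
as $\mm_1<0$ for $M_0=0$ and $\mm_1>0$ for $M_0=M^*$. If $\mm_1=0$, then $p=\hat p$
and $g=r^{-1}\int_0^r(1-\nu)p$ satisfy
\begin{equation}\label{coreq}
\dot p=\Big(2+\mathbf 1_{\{r>\hat\rho\}}\Big[b_1-\frac1r\int_{\hat\rho}^r(1-\nu)p\Big]\Big)p
+\frac{r^2}2(p-g)\quad\text{a.e.\ in }(0,\infty).
\end{equation}
\end{lemma}

\begin{proof}
The linear Volterra problem
\[
\varrho_\nu'=\frac r2\varrho_\nu-\frac1{2r^2}\int_0^r(1-\nu)s^2\varrho_\nu\,ds,\qquad\varrho_\nu(0)=1,
\]
has an increasing solution with $1\le\varrho_\nu\le e^{r^2/4}$, which depends
continuously on $\nu$. Hence
\[
\Lambda_\nu(r):=\frac1{r^2\varrho_\nu(r)}\int_0^r(1-\nu)s^2\varrho_\nu\,ds\in(0,r/3].
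\]
We solve \eqref{S} inward with $b:=M_0/r+b_1$, and stop as soon as $M:=rg$ reaches
$M_0$ or $r$ reaches $\rho_-$. Let $\hat\rho$ be the stopping radius. We put
\[
\mm_1:=M_0-p(\hat\rho)\Lambda_\nu(\hat\rho),
\]
and let $\hat p$ be the continuous extension of $p$ to $(0,\hat\rho)$ by a multiple
of $r^2\varrho_\nu$. To choose $M^*$ and $\rho_-$, take $(b_1,\nu)=(0,0)$.

For large $M_0$, Lemma~\ref{Tail} applies on $r\ge M_0/(2A)$, where $b\le2$. It
gives $A\hat\rho=M_0+o(1)$ and $\hat\rho\,p(\hat\rho)=M_0+o(1)$. Thus
$\mm_1\ge\frac23M_0-o(1)>0$, and this fixes $M^*$.

For $M_0=0$, Lemma~\ref{Types} shows that $M$ crosses zero transversally at a
positive radius. So there are $M_1,\rho_1>0$ such that, for $M_0\le M_1$, the value
$M_0$ is reached at a radius larger than $\rho_1$.

We claim that, uniformly in $A$ and $M_0\le M^*$,
\begin{equation}\label{log}
p(r)\le c\ln^2(1/r)\quad\text{if $r\le1/4$ and $N:=M-M_0\ge0$ on $[r,\infty)$.}
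\end{equation}
Indeed, on this interval $\varrho:=p/r^2$ satisfies
\[
N'=r^2\varrho,\qquad\varrho'=-\frac{N\varrho}{r^2}+\frac r2\varrho-\frac M{2r^2}.
\]
Hence $\tilde\varrho:=\varrho e^{-r^2/4}$ obeys
$\tilde\varrho'\le-N\tilde\varrho/r^2\le0$. By monotonicity and Lemma~\ref{Tail}, we
have $M\le c$ and $\tilde\varrho\ge1/c$ on $[r,1]$. Integrating over $[r,2r]$ and
$[2r,4r]$, we obtain
\[
r^3\tilde\varrho(2r)\le N(2r)\le c,\qquad\tilde\varrho(2r)\ge c^{-1}e^{N(2r)/(4r)}.
\]
It follows that $N(2r)\le cr\ln(1/r)$ and $\varrho(2r)\le cr^{-2}\ln(1/r)$. Since
$N\varrho/r^2=NN'/r^4$, we also have
$\varrho(r)\le\varrho(2r)+N(2r)^2/(2r^4)+c/r$. This proves \eqref{log}.

By \eqref{log}, we can fix $\rho_-<\rho_1/2$ so small that $\hat\rho\le2\rho_-$
implies $\mm_1\ge M_1/2$. Now $p>0$ on $[\hat\rho,\infty)$, so $M$ is strictly
increasing. Consequently $\hat\rho$, $\mm_1$ and $\hat p$ are defined and continuous
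for $(b_1,\nu)$ near $(0,0)$, uniformly on the compact set of pairs $(A,M_0)$. The
bounds and the signs persist, and $\mm_1=0$ still implies $\hat\rho>\rho_-$. In that
case $M(\hat\rho)=M_0=\int_0^{\hat\rho}(1-\nu)\hat p$, and \eqref{coreq} follows.
\end{proof}

\subsection{Proof of Theorem \ref{Profile}}

Set $\theta_0:=\max\{1,2a_+/A_0\}$ and $A_-:=a_-/(2\theta_1)$. Let
$K\ge\max\{1,a_+\}$ serve in both lemmas. The unknowns of the fixed point argument are
\[
a\in[a_-,a_+],\qquad M_0\in[0,M^*],\qquad|\omega|\le\hat\tau^{1/4},\qquad\rho\in[\rho_-,\rho_+],
\]
and two continuous functions $\tilde p_i$ with $|\tilde p_i|\le K\varpi$ and
$|\tilde p_i|\le K'r^{-2}$ for $r\ge1$. They range over a closed convex subset of
$\R^4\times C(0,\infty)^2$. Put
\[
A_2:=a,\qquad A_1:=a/\theta+\omega,\qquad p_i:=(A_i\varpi+\tilde p_i)_+ .
\]
For small $\delta_*$ we have $A_1\in[A_-,A_0]$. Define $\nu_i,g_i,q$ by
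\eqref{var2}. With $G_1:=\frac12\hat\tau r^2G$, set
\[
\mm_3:=\frac{\int_{\delta\rho}^\infty qG}{\int_{\delta\rho}^\infty G_1},\qquad
E(r):=\frac{\mathbf 1_{\{r>\delta\rho\}}}{rG(r)}\int_{\delta\rho}^r(qG-\mm_3G_1).
\]
We have $|q|\le c$ and $\int_0^\infty G=\int_0^\infty G_1=(\pi/\hat\tau)^{1/2}$, so
$|\mm_3|\le c$. For $r\ge\hat\tau^{-1/2}$ we may replace $\int_{\delta\rho}^r$ by
$-\int_r^\infty$. Therefore
\begin{equation}\label{Eb}
|E|\le c,\qquad\Big|E(r)-\frac1r\int_{\delta\rho}^rq\Big|\le c\,\hat\tau r^2
\quad\text{for }r\ge\delta\rho,
\end{equation}
where $c$ does not depend on $K'$. Now define
\[
b_1(r):=\mathbf 1_{\{r>\rho\}}\Big[\frac1r\int_\rho^r(1-\nu_1)p_1-E(\delta r)\Big],\qquad
b_2:=g_2+\theta E .
\]
These continuous functions are bounded by some $B\ge a_+$ independent of $K'$. We
fix this $B$, and then the corresponding $K'$ in \eqref{out}. From now on, $c$ may
depend on $K'$.

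By \eqref{Eb}, $|b_1|\le c(\delta^2+k_1)r^2$. Also, $b_2=g_2\ge0$ for
$r\le\delta\rho$, while for $r\ge\delta\rho$
\[
b_2=\frac\theta r\int_{\delta\rho}^rp_1(s/\delta)\,ds+\frac1r\int_0^{\delta\rho}p_2
+O\big((k_2+\hat\tau)r^2\big).
\]
The first two terms are nonnegative, and their sum is $a+\theta\omega+O(\delta/r)$.
Thus, for small $\delta_*$, the pairs $(b_1,\nu_1)$ and $(b_2,\nu_2)$ belong to
$\KK_B$ and are as close to $(0,0)$ and $(a,0)$ as we wish, uniformly in the
unknowns. Moreover, $\int_0^\infty|q-\omega|\le c$, whence
\begin{equation}\label{m3}
\mm_3=\omega+O(\hat\tau^{1/2}).
\end{equation}
In particular, $\pm\mm_3>0$ for $\omega=\pm\hat\tau^{1/4}$.

Apply Lemma~\ref{Core} to $(A_1,M_0,b_1,\nu_1)$ and Lemma~\ref{Shell} to
$(a,b_2,\nu_2)$, and call the resulting functions $\hat p_1$ and $\hat p_2$. We map
$\tilde p_i$ to $\hat p_i-A_i\varpi$ and $\rho$ to $\hat\rho$. We map $M_0$, $a$,
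$\omega$ to the projections of $M_0-\mm_1$, $a-\mm_2$, $\omega-\mm_3$ onto their
intervals. By \eqref{out}, this is a continuous self-map with relatively compact
image, so it has a fixed point. The signs at the endpoints force
$\mm_1=\mm_2=\mm_3=0$ there, as in the Poincar\'e--Miranda theorem. Hence
$p_i=\hat p_i$, and \eqref{O1}--\eqref{O2} hold.

Define $U_i$ and $\Phi$ by \eqref{var}, with $\Phi=1$ for $|y|\le R$. Near the
origin $\dot p_i/p_i=2+O(r^2)$, so $U_i$ is positive and Lipschitz continuous
there. Equations \eqref{P1}--\eqref{P2} hold in $\R^3$, and \eqref{out} gives the
bound for $U_i$.

Since $p_1\ge\varpi/K$ and $p_2\le Kr^2$, there is $r_*>0$, independent of $\delta$,
such that $q(r)\ge c^{-1}\varpi(r/\delta)$ for $r\le r_*$. This gives the last
property in \eqref{P3}, as well as
\[
c^{-1}(1-\delta\rho/r)\le E\le c\quad\text{on }[\delta\rho,r_*].
\]
For $r\ge r_*$ we have $|q|\le c(\hat\tau^{1/2}+r^{-2})$ by \eqref{m3}. Using again
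$-\int_r^\infty$ when $r\ge\hat\tau^{-1/2}$, we deduce that $|E|\le c/r$ on
$[r_*,\infty)$. Therefore $\chi_1(1-\Phi)=\int_{\delta\rho}^rE\,ds/s$ grows
quadratically near $\delta\rho$ and increases on $[\delta\rho,r_*]$. For $r\ge r_*$
it lies between $c^{-1}\ln(1/\delta)-c\ge1$ and $c\ln(1/\delta)$. By the last
condition in \eqref{range}, $\Phi\ge0$ for small $\delta_*$. This proves
\eqref{P3}--\eqref{P4}. The remaining regularity is read off from
\eqref{O1}--\eqref{O2}.\qed

\section{The blow-up solution}\label{SB}

We take $x_0=0$ and set
\[
\lambda:=\sqrt{T-t},\quad y:=x/\lambda,\quad s:=\ln\frac T{T-t},\qquad
\sigma_i^*:=\lambda^{-2}U_i(y),\quad\phi^*:=\Phi(y).
\]
We call $\{|y|\le R\}$ the \emph{core}. By \eqref{P3}--\eqref{P4}, $\Phi$ has a limit
$\Phi_\infty\in[0,1)$ at infinity.

\subsection{The linearized system}

Let $H$ be a smooth positive function on $\R^3$ with
$H=1+|y|+\frac4\tau\big(\frac1R-\frac1{|y|}\big)$ for $|y|\ge R$. It is comparable to
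$\jy$, and for some $\alpha_0\in(0,1/2]$
\begin{equation}\label{H}
\tfrac\tau2y\cdot\nabla H-\Delta H=\tfrac\tau2|y|\ge\tau\alpha_0H\quad\text{for }|y|\ge R.
\end{equation}
Let $Y:=L^4(\R^3)\cap L^\infty(\R^3)$, with the sum of the two norms, and
$L_i:=n_i\Delta-\frac12y\cdot\nabla-1$. Given $Z=(Z_1,Z_2)$, we consider for $s>0$
\begin{equation}\label{lin}
\begin{aligned}
&\partial_sW_i=L_iW_i-n_i\chi_i\dv\big((W_i+Z_i)\nabla\Phi+U_i\nabla V\big)
-2\kappa_\infty U_i(W_i+Z_i)\quad\text{in }\R^3,\\
&\tau\big(\partial_sV+\tfrac12y\cdot\nabla V\big)-\Delta V
=\sum_i\chi_i(W_i+Z_i)\ \text{ for }|y|>R,\qquad V=0\ \text{ for }|y|\le R.
\end{aligned}
\end{equation}

\begin{lemma}\label{Lin}
There are $\alpha\in(0,\alpha_0/2)$ and a finite-dimensional space
$\mathcal N\subset C_c^\infty(\R^3)^2\times C_c^\infty(\{|y|>R\})$ with the following
property. Let $\eps_0>0$, $\eps:=\eps_0e^{-\alpha s/2}$ and $\|Z_i(s)\|_Y\le\eps$.
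Then \eqref{lin} has a solution, linear in $Z$, whose initial value lies in
$\mathcal N$ and has norm at most $c\eps_0$, such that
\begin{equation}\label{linb}
\|W_i\|_Y\le c\eps,\qquad|\nabla V|\le c\eps\jy,\qquad|V|\le c\min\{\eps d,\eps_0\}.
\end{equation}
If a sequence of such $Z$ converges in $L^\infty(0,S;Y)$ for every $S$, then $W_i$
converges in the same sense, and $V/H$ and $\nabla V/H$ converge uniformly for
bounded~$s$.
\end{lemma}

\begin{proof}
We have $(e^{sL_i}h)(y)=e^{-s}(e^{n_i(1-e^{-s})\Delta}h)(e^{-s/2}y)$. Hence
\[
\|e^{sL_i}h\|_Y\le e^{-5s/8}\|h\|_Y,\qquad
\|e^{sL_i}\dv G\|_Y\le cs^{-1/2}\|G\|_Y\quad(s\le1).
\]
Let $\TT(s)$ be the Dirichlet semigroup of $\tau^{-1}\Delta-\frac12y\cdot\nabla$ on
$\{|y|>R\}$, extended by zero to the core. It is an $L^\infty$ contraction. By
\eqref{H} and the maximum principle, $|h|\le H$ implies
\[
|\TT(s)h|\le e^{-\alpha_0s}H,\qquad|\nabla\TT(s)h|\le cs^{-1/2}H\quad(s\le1).
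\]
The gradient bound follows from local boundary estimates for bounded $y$. For large
$y$ it follows from interior estimates in the variables $(x,t)$, in which there is no
drift.

Let $X$ be the closure of $C_c^\infty(\R^3)^2\times C_c^\infty(\{|y|>R\})$ in the norm
$\|W_1\|_Y+\|W_2\|_Y+\|V/H\|_\infty$. Note that $U_iH\le c\jy^{-1}\in Y$. Inserting
Duhamel's formula for $V$ into that for $W$, we get a weakly singular Volterra
equation. Thus \eqref{lin} has a unique mild solution for data in $X$, and on $(0,1]$
\begin{equation}\label{unit}
\|(W,V)(s)\|_X+s^{1/2}\|\nabla V(s)/H\|_\infty
\le c\Big(\|(W,V)(0)\|_X+\sup_{(0,1)}\|Z\|_Y\Big).
\end{equation}
For data in a fixed finite-dimensional space of test functions, the factor $s^{1/2}$
can be dropped.

Let $\MM$ be the time-one map for $Z=0$, and let
$\MM_0:=\operatorname{diag}(e^{L_1},e^{L_2},\TT(1))$. Then
$\|\MM_0\|\le e^{-\alpha_0}$, and we claim that $\MM-\MM_0$ is compact. For data in
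the unit ball, the flux and the source in the equation for $W_i$ are bounded by
$cs^{-1/2}\jy^{-1}$. Their Duhamel integral is therefore bounded by $c\jy^{-1}$ and is
uniformly H\"older continuous. The Duhamel integral for $V$ is uniformly bounded and
locally uniformly Lipschitz continuous, while $H\to\infty$. The claim follows from the
Arzel\`a--Ascoli theorem.

Consequently, outside the closed disc of radius $e^{-\alpha_0}$, the spectrum of $\MM$
consists of isolated eigenvalues of finite multiplicity. Choose
$\alpha\in(0,\alpha_0/2)$ such that the circle of radius $e^{-\alpha/2}$ contains none
of them. Let $\Pi$ be the finite-rank spectral projection for the exterior of this
circle. By density, there is a space $\mathcal N$ of test functions that $\Pi$ maps
isomorphically onto $\Pi X$.

The values $X_k:=(W,V)(k)$ satisfy $X_{k+1}=\MM X_k+F_k$, where $F_k$ is linear in $Z$
and $\|F_k\|_X\le c\eps_0e^{-\alpha k/2}$. We choose $X_0\in\mathcal N$ with
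$\Pi X_0=-\sum_{l\ge0}\MM^{-l-1}\Pi F_l$. Then
\[
X_k=\MM^k(I-\Pi)X_0+\sum_{l<k}\MM^{k-l-1}(I-\Pi)F_l-\sum_{l\ge k}\MM^{k-l-1}\Pi F_l ,
\]
and the spectral gap gives $\|X_k\|_X\le c\eps_0e^{-\alpha k/2}$. Applying
\eqref{unit} on arbitrary unit intervals, we obtain the first two bounds in
\eqref{linb} and $|V|\le c\eps H$. Together they give $|V|\le c\eps d$. The bound
$|V|\le c\eps_0$ follows from the $L^\infty$ contractivity of $\TT$. Finally, the
series for $\Pi X_0$ converges uniformly in $Z$, which implies the continuity
statement.
\end{proof}

\subsection{The equation for the phase field}

From now on $\eps:=\lambda^\alpha$, $\eps_0:=T^{\alpha/2}$, and $T$ is sufficiently
small. Recall that $\alpha<1/4$. Fix $\zeta\in C_c^\infty(\Omega)$ with
$0\le\zeta\le1$ and $\zeta=1$ near $0$. On $\Omega':=\{\zeta\ne1\}$ we have
$|y|\ge(c\lambda)^{-1}$, so that $\sigma_i^*\le c$ and $|\nabla\phi^*|\le c\lambda$.

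Let $\ZZ$ be the set of $(z_0,z_1,z_2)\in C(\overline\Omega\times[0,T))^3$ such that,
for every $t$,
\begin{equation}\label{Z}
\|z_0\|_\infty\le\lambda^{-3/2},\qquad
\lambda^2\|z_i\|_\infty+\lambda^{5/4}\|z_i\|_4\le\eps\quad(i=1,2).
\end{equation}
All of the following estimates are uniform on $\ZZ$. Given $z\in\ZZ$, we extend $z_i$
by zero and apply Lemma~\ref{Lin} to $Z_i(y,s):=\lambda^2z_i(x,t)$. With
$w_i:=\lambda^{-2}W_i(y,s)$ and $v:=V(y,s)$, we set
\begin{equation}\label{ans}
\sigma_i:=\zeta(\sigma_i^*+w_i)+z_i,\qquad
\psi:=\zeta(\phi^*+v)+(1-\zeta)\Phi_\infty,\qquad
f:=\chi_1\sigma_1+\chi_2\sigma_2+z_0 .
\end{equation}
Then $|f|\le c\lambda^{-2}$. By \eqref{P3}, there is $c_*>0$, depending only on the
profile, such that $f\ge c_*\lambda^{-2}$ in the core. We define $\iota(t)$ by
$\beta(1-\iota)=c_*/(4\lambda^2)$. Both $\iota$ and $\iota'$ are smaller than any
power of $\lambda$.

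By mollification, choose a smooth $\Phi_T$ with
$\|\Phi_T-\Phi\|_{W^{1,\infty}}\le\iota(0)/4$, and put
\[
\phi_0:=\psi(\cdot,0)+\zeta\,(\Phi_T-\Phi)(\cdot/\sqrt T)-\iota(0)/2 .
\]
This function is smooth and constant near $\Gamma$. Since $V(0)$ is small and
supported in a fixed compact subset of $\{|y|>R\}$, we have $\psi(\cdot,0)\le1$. Hence
$-1/2\le\phi_0\le1-\iota(0)/4$. Let $\phi$ solve
\begin{equation}\label{phase}
\PP\phi+\beta(\phi)=f,\qquad\dn\phi=0,\qquad\phi(0)=\phi_0 .
\end{equation}
For large $c$, the functions $\pm\beta^{-1}(c\lambda^{-2})$ are a supersolution and a
subsolution. By truncating $\beta$, we obtain a unique solution on $[0,T)$ with the
regularity required of strong solutions, and
\begin{equation}\label{beta}
|\beta(\phi)|+|\PP\phi|\le c\lambda^{-2}.
\end{equation}
The next lemma is the key step. It shows that $\psi$ describes $\phi$ up to an error
that is superlinear in $\eps$.

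\begin{lemma}\label{Phase}
We have $|\beta(\phi)|\le c$ where $d\ge1$. Moreover, $1-\phi(0,t)\le\iota(t)$ and
\begin{align}
&|\phi-\psi|\le c\min\{\eps^2\jy,\eps_0\},\label{r1}\\
&\|\sigma_i^*\nabla(\phi-\psi)\|_4\le c\,\eps^{10/9}\lambda^{-9/4},\qquad
\|\nabla(\phi-\phi^*)\|_\infty\le c\,\eps_0^{8/9}\lambda^{-1}.\label{r2}
\end{align}
\end{lemma}

\begin{proof}
In the core, $\psi=1$. Outside the core,
\[
\PP\psi-f=-z_0-(1-\zeta)\sum_i\chi_iz_i-2\nabla\zeta\cdot\nabla(\phi^*+v)
-(\phi^*+v-\Phi_\infty)\Delta\zeta .
\]
By \eqref{linb}, \eqref{Z} and \eqref{P4}, we deduce that
\begin{align}
&|\PP\psi-f|\le c\lambda^{-2}\min\{\eps^2\jy,\eps\}\quad\text{outside the core},\label{err}\\
&-c\eps_0\le\psi\le1-c^{-1}\min\{d^2,1\}+c\min\{\eps d,\eps_0\}\le1+c\eps^2
\quad\text{in }Q.\label{psib}
\end{align}

\step{Barriers}
Let $\HH$ be either of the two functions
\[
\eps^2\big(\zeta H(y)+(1-\zeta)/\lambda\big),\qquad2\eps_0-\eps .
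\]
Both satisfy $\dn\HH=0$ and $\HH\ge\eps^2/c$, and $|\PP\HH|\le c\eps\lambda^{-2}$ in
the core. Outside the core, $\lambda^2\PP\HH$ is at least $\eps^2\jy/c$ for the first
function, and at least $\eps/c$ for the second. For the first, this follows from
\eqref{H} and $\alpha<\alpha_0$ where $\zeta=1$. In $\Omega'$, its leading term is
$\tau(\frac12-\alpha)\eps^2(\zeta|x|+1-\zeta)/\lambda$.

The gradient of $\psi$ jumps across $|y|=R$, with an unknown sign. To compensate for
this, we introduce
\[
\vartheta_N:=\frac{c_*}8\big(\min\{|y|-R,0\}+N\eps\big)_+^2 .
\]
In the core, $\lambda^2|\PP\vartheta_N|\le c_*/4+c_N\eps$. Outside,
$\lambda^2|\PP\vartheta_N|\le c_N\eps^2$. When $|y|$ increases through $R$, the radial
$y$-derivative of $\psi-\vartheta_N$ jumps by at least $c_*N\eps/4-c\eps$. We fix $N$
so that this is positive. Then the singular part of $\PP(\psi-\vartheta_N)$ is a
nonpositive measure.

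Set $\underline\phi:=\psi-\vartheta_N-K_1\HH$. For large $K_1$, \eqref{psib} gives
$\underline\phi\le1-\eps^2$. On the set $\{\phi<\underline\phi\}$ we thus have
$\beta(\phi)\le\ln(2/\eps^2)\le\eps^2\lambda^{-2}$, that is,
$\PP\phi\ge f-\eps^2\lambda^{-2}$. On the other hand,
$\PP\underline\phi\le f-\eps^2\lambda^{-2}$. Outside the core, this follows from
\eqref{err} for large $K_1$. In the core, it follows from $f\ge c_*\lambda^{-2}$ for
small $T$. Since $\underline\phi\le\phi$ at $t=0$, testing by
$(\underline\phi-\phi)_+$ yields $\phi\ge\underline\phi$.

In particular, $\phi\ge-1/2$, so that $\beta(\phi)\ge-c$. By \eqref{err},
$\PP(\phi-\psi-K_1\HH)\le0$ outside the core, for large $K_1$. As $\phi<\psi$ in the
core, the maximum principle gives $\phi\le\psi+K_1\HH$. This proves \eqref{r1}.

Set $\eta:=\eps^{8/9}$. From \eqref{r1} and \eqref{psib} we get
$1-\phi\ge c^{-1}\min\{d^2,1\}$ where $d\ge\eta/2$. Hence $|\beta(\phi)|\le c$ where
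$d\ge1$, and
\begin{equation}\label{ext}
|\PP(\phi-\psi)|\le c\eps^2\jy\lambda^{-2}\quad\text{where }d\ge\eta/2 .
\end{equation}

\step{The interior of the core}
Consider $1-\iota-\vartheta_{N'}$ in the core. By \eqref{r1}, it lies below $\phi$ on
$|y|=R$ if $N'$ is large, and it lies below $\phi_0$ at $t=0$. It is a subsolution of
\eqref{phase}, because
\[
\tau|\iota'|+(c_*/4+c_{N'}\eps)\lambda^{-2}+\beta(1-\iota)\le c_*\lambda^{-2}.
\]
Therefore
\begin{equation}\label{inside}
0<1-\phi\le\iota\le\eps^4\quad\text{for }|y|\le R-N'\eps .
\end{equation}

\step{Gradient estimates}
We apply \eqref{grad} in three regions. Note that
$|\nabla(\phi-\psi)|\le c\iota/\lambda$ at $t=0$.
\begin{itemize}
\item For $|y|\le R-\eta$, take $h=1-\phi$ and $\ell=\eps^2\lambda$. By \eqref{inside}
and \eqref{beta}, we get $\lambda|\nabla(\phi-\psi)|\le c\eps^2$.
\item For $\big||y|-R\big|\le\eta$, take $h=1-\phi$ and $\ell=\eta\lambda/4$. On the
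cylinder, $|h|\le c\eta^2$ and $\lambda|\nabla\psi|\le c\eta$. Hence
$\lambda|\nabla(\phi-\psi)|\le c\eta$.
\item For $|y|\ge R+\eta$, take $h=\phi-\psi$ and $\ell=\eta\lambda/4$. By \eqref{r1}
and \eqref{ext}, we get $\lambda|\nabla(\phi-\psi)|\le c\eps^2\jy/\eta$.
\end{itemize}
The second region has $y$-measure at most $c\eta$. Moreover, $\jy U_i\in L^4(\R^3)$ and
$\eta^{5/4}=\eps^2/\eta=\eps^{10/9}$. This gives the first estimate in \eqref{r2}.
Together with \eqref{linb}, the three bounds also give the second one where $d\le2$.

Where $d\ge2$, take $h=\phi-\zeta\phi^*-(1-\zeta)\Phi_\infty$, and let $\ell$ be a
small fixed multiple of $\lambda$. On the cylinder, $|h|\le c\eps_0$ and
$|\PP h|\le c\eps\lambda^{-2}$, and $|\nabla h|\le c\eps_0/\lambda$ at $t=0$. Thus
$\lambda|\nabla h|\le c\eps_0$. Since $\nabla h-\nabla(\phi-\phi^*)$ is bounded, the
proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{Main}}

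\step{The fixed point map}
Put $\sigma_i^\sharp:=\sigma_i^*+w_i$ and
\[
J_i:=(\sigma_i^\sharp+z_i)\nabla\phi^*+\sigma_i^*\nabla v,\qquad
I_i:=\sigma_i^*(\sigma_i^*+2w_i+2z_i).
\]
By \eqref{P1} and \eqref{lin}, we have
$\dt\sigma_i^\sharp-n_i\Delta\sigma_i^\sharp=-n_i\chi_i\dv J_i-\kappa_\infty I_i$ in
$\R^3\times(0,T)$. Hence the function $\sigma_i$ in \eqref{ans} solves \eqref{e3} if
and only if $\dt z_i-n_i\Delta z_i=\dv\mathcal G_i+h_i$, where
\begin{align*}
\mathcal G_i&:=-n_i\chi_i(\sigma_i\nabla\phi-\zeta J_i)+2n_i\sigma_i^\sharp\nabla\zeta,\\
h_i&:=-\kappa_\infty(\sigma_i^2-\zeta I_i)+\kappa_0\sigma_i+u_i
-n_i\chi_i\nabla\zeta\cdot J_i-n_i\sigma_i^\sharp\Delta\zeta .
\end{align*}
Choose smooth positive functions $U_{i,T}$ with $\|U_{i,T}-U_i\|_Y\le\eps_0^2$. Let
$\hat z_i$ be the variational solution, with no-flux boundary condition, of
\[
\dt\hat z_i-n_i\Delta\hat z_i=\dv\mathcal G_i+h_i,\qquad
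\hat z_i(0)=1+T^{-1}\zeta\,(U_{i,T}-U_i)(\cdot/\sqrt T).
\]
With $\hat\sigma_i:=\zeta\sigma_i^\sharp+\hat z_i$ and the Neumann resolvent
$\mathcal R:=(I-\tau\Delta)^{-1}$, define
\begin{equation}\label{mu}
\mu:=\frac{\phi-\mathcal R\phi}\tau+\mathcal R\Big(F'(\phi)-\sum_i\chi_i\hat\sigma_i
+\tau\gamma(\phi,\hat\sigma_1,\hat\sigma_2)-\tau m\phi\Big),\qquad
\hat z_0:=\mu+2c_0\phi .
\end{equation}

\step{Invariance of $\ZZ$}
We have the identity
\[
\sigma_i\nabla\phi-\zeta J_i=\zeta\sigma_i^*\nabla(\phi-\phi^*-v)
+(\zeta w_i+z_i)\nabla(\phi-\phi^*)+(1-\zeta)z_i\nabla\phi^* .
\]
The second term is controlled by \eqref{r2}, \eqref{linb} and \eqref{Z}. The first is
controlled by \eqref{r2} where $\zeta=1$. All remaining contributions to
$\mathcal G_i$ are supported in $\overline{\Omega'}$, and their $L^4$ norms are at
most $c\eps\lambda^{-2}\le c\eps_0\eps\lambda^{-9/4}$. Similarly, $h_i$ equals
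$-\kappa_\infty(\zeta w_i+z_i)^2$ up to terms whose $L^4$ norms are at most
$c\eps\lambda^{-2}$. Therefore
\[
\|\mathcal G_i\|_4\le c\,\eps_0^{1/9}\eps\lambda^{-9/4},\qquad
\|h_i\|_4\le c\,\eps_0\,\eps\lambda^{-13/4}.
\]
We insert these bounds in Duhamel's formula, using \eqref{heat} and
\[
\int_0^t(t-t')^{-a}(T-t')^{-b}\,dt'\le c(T-t)^{1-a-b}\qquad(0\le a<1<a+b).
\]
The initial datum contributes at most $c(\eps_0^2+T^{5/8})e^{-5s/8}$ to the scaled norm
in \eqref{Z}. We conclude that, for small $T$,
\[
\lambda^2\|\hat z_i\|_\infty+\lambda^{5/4}\|\hat z_i\|_4\le c\,\eps_0^{1/9}\eps\le\eps .
\]
Next, \eqref{beta} and Lemma~\ref{Phase} give $\|F'(\phi)\|_4\le c\lambda^{-5/4}$, and
$\hat\sigma_i$ obeys the same bound. As $\mathcal R$ maps $L^4(\Omega)$ into
$L^\infty(\Omega)$, we get $\|\hat z_0\|_\infty\le c\lambda^{-5/4}\le\lambda^{-3/2}$.
Hence $\hat z\in\ZZ$.

\step{Compactness and continuity}
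The set $\ZZ$ is closed and convex for locally uniform convergence on
$\overline\Omega\times[0,T)$. Fix $T'<T$. On $[0,T']$, the right-hand sides of the
equations for $w_i$, $\phi$ and $\hat z_i$ are sums of uniformly bounded functions and
divergences of such functions. The initial data are uniformly Lipschitz continuous,
and $\phi$ is uniformly separated by \eqref{beta}. Parabolic H\"older estimates
\cite{LSU} show that $w_i$, $\phi$, $F'(\phi)$ and $\hat z_i$ are equicontinuous on
$\overline\Omega\times[0,T']$. By \eqref{mu}, so is $\hat z_0$. Thus the image of the
map $z\mapsto\hat z$ is relatively compact.

If a sequence converges in $\ZZ$, then $w_i$, $v$, $\nabla v$ and $\phi_0$ converge by
Lemma~\ref{Lin}. Then $\phi$ converges by the comparison principle, and $\nabla\phi$
by \eqref{grad}. Finally, $\hat z$ converges by \eqref{heat} and \eqref{mu}. The
Schauder--Tychonoff theorem provides a fixed point.

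\step{Conclusion}
At the fixed point, $\hat\sigma_i=\sigma_i$, and \eqref{phase} is \eqref{e2}. Since
$(\phi-\mathcal R\phi)/\tau=\mathcal R(-\Delta\phi)$, equations \eqref{mu} and
\eqref{e2} give
\[
\mu-\tau\Delta\mu=\mu-\tau\dt\phi+\tau(\gamma-m\phi),\qquad\dn\mu=0,
\]
which is \eqref{e1}. Moreover, $\sigma_i$ is a variational solution of \eqref{e3},
bounded on each $[0,T']$, with initial value
\[
\sigma_{i,0}=1+T^{-1}\zeta\,\big(U_{i,T}+W_i(0)\big)(\cdot/\sqrt T).
\]
This function is smooth and constant near $\Gamma$. It is positive, because $W_i(0)$
is small and has a fixed compact support. On $[0,T']$, the gradient $\nabla\phi$ is
bounded and $\Delta\phi$ belongs to every $L^p$. So parabolic $L^p$ theory makes
$\sigma_i$ a strong solution, and the maximum principle gives $\sigma_i\ge0$.

Estimate \eqref{as1} follows from \eqref{linb}, \eqref{Z}, \eqref{ans} and
\eqref{r1}. Estimate \eqref{as2} follows from \eqref{beta} and \eqref{inside}. By
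\eqref{as1}, $\|\sigma_i(t)\|_p\ge c^{-1}\lambda^{3/p-2}$ for $t$ close to $T$.

It remains to prove uniqueness. Any strong solution satisfies the formula for $\mu$ in
\eqref{mu}, with $\hat\sigma_i=\sigma_i$. On $[0,T']$ it is separated, and $\sigma_i$
and $\nabla\phi$ are bounded. The difference $(\bar\phi,\bar\mu,\bar\sigma_i)$ of two
solutions therefore satisfies
$\|\bar\mu\|_2\le C(\|\bar\phi\|_2+\sum_i\|\bar\sigma_i\|_2)$, with $C$ depending on
the solutions and on $T'$. We test the difference of the equations \eqref{e2} by
$\bar\phi$, and that of the equations \eqref{e3} by a small multiple of
$\bar\sigma_i$. After adding the results, we conclude by Gronwall's lemma.\qed

\subsection{Proof of Proposition \ref{Plane}}

In this proof, $c$ may depend on $T$ and on the data. Integrating \eqref{e3} bounds
$\sigma_i$ in $L^\infty(0,T;L^1(\Omega))\cap L^2(Q)$. By \eqref{e1} and \eqref{hp2},
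the mean value $\phi_\Omega$ stays in a compact subset of $(-1,1)$. As in \cite{MZ},
this implies $|\beta(\phi)|\le c\,\beta(\phi)(\phi-\phi_\Omega)+c$. Testing \eqref{e2}
by $\phi-\phi_\Omega$ and by $1$, we obtain
\[
|\mu_\Omega|\le c\big(1+\|\nabla\mu\|_2+\|\dt\phi\|_2\big).
\]
Testing \eqref{e1} by $\mu$ and \eqref{e2} by $\dt\phi$ now bounds $\dt\phi$ and $\mu$
in $L^2(Q)$. Testing \eqref{e2} by $-\Delta\phi$ then bounds $\Delta\phi$ in $L^2(Q)$.

For $p\ge2$, we test \eqref{e3} by $\sigma_i^{p-1}$ and put $h:=\sigma_i^{p/2}$. This
gives
\[
\frac d{dt}\|h\|_2^2+c^{-1}\|\nabla h\|_2^2
\le c\|\Delta\phi\|_2\|h\|_4^2+c\big(1+\|h\|_2^2\big).
\]
In two dimensions, $\|h\|_4^2\le c\|h\|_2(\|h\|_2+\|\nabla h\|_2)$. Young's inequality
and Gronwall's lemma complete the proof.\qed

\end{document}
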